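# The Exact Worst Case of a Method for Nonsmooth Convex Optimization under Growth Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Wei, Qi and Birge for minimizing a proper closed convex function is studied under a growth condition at the minimizers. For growth of any order $p>1$ and any proximal parameters, the sequences of errors that the method can produce are characterized, up to cases of equality. The exact worst case after any number of steps follows, and examples in $R^3$ suffice to approach it. An application is made to the proximal point algorithm with step $c$ and fixed relative tolerance $\delta\in(0,1)$, under quadratic growth with constant $\alpha$. Its exact dimension-free linear rate is found when $c\alpha\le\delta(\delta+\sqrt{2-\delta^2})/2$. For exact steps, the rate of Kort and Bertsekas is improved for every $c$.

*Keywords:* Convex minimization; Growth condition; Inexact proximal point algorithm; Worst-case rate

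*AMS Subject Classification:* Primary 90C25, Secondary 65K05, 90C60

## 1 INTRODUCTION

Let $f$ be a proper closed convex function on a real Hilbert space $H$, and suppose that the problem

$$f^*=\min\{f(x):\ x\in H\}\tag{1}$$

has a nonempty solution set $X^*$. The proximal minimization algorithm of order $\tau>0$ computes

$$x_{k+1}=\arg\min\Big\{f(x)+\frac{1}{(\tau+1)c_k}\|x-x_k\|^{\tau+1}\Big\}.\tag{2}$$

Wei, Qi and Birge [14] replaced (2) by the weaker requirement

$$\langle g_{k+1},x_k-x_{k+1}\rangle\ge t_k\|g_{k+1}\|^q\quad\text{for some }g_{k+1}\in\partial f(x_{k+1}),\tag{3}$$

where $q>1$ and $t_k>0$. This covers (2), Rockafellar's inexact steps [12] with relative tolerance below 1, and also the regularized tensor steps of [5].

Write $e(x)=f(x)-f^*$, $d(x)=\operatorname{dist}(x,X^*)$, $e_k=e(x_k)$ and $d_k=d(x_k)$. The main theorem of [14] assumes that $X^*\subset R^n$ is compact and that, for some $\alpha,\eta>0$ and $p\ge1$,

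$$e(x)\ge\alpha\,d(x)^p\quad\text{whenever }d(x)\le\eta.\tag{4}$$

It derives sufficient conditions for superlinear convergence of $e_k$ from the estimate

$$e_{k+1}+t_k\alpha^{q/p}e_{k+1}^{\,q(p-1)/p}\le e_k.\tag{5}$$

The same conclusions for $d_k$ need the further hypothesis $e=O(d^p)$.

Put $\nu=(p-1)(q-1)$. For the exact steps (2), where $q=1+1/\tau$, Kort and Bertsekas [8] obtained convergence of order $1/\nu$ when $0<\nu<1$. For $p=q=2$ their estimate is $d_{k+1}\le d_k/(1+c_k\alpha)$; see [3, Section 5.1]. The order $1/\nu$ is also known for tensor steps on uniformly convex functions [5] and for exact steps on uniformly quasiconvex functions [1]. Linear rates for inexact steps are given in [9,10,12], and general growth functions are treated in [4]. Worst cases of inexact proximal methods are studied by semidefinite programming in [2]. Exact rates for proximal gradient steps under a Polyak–Łojasiewicz inequality appear in [15], but the passage from (4) to that inequality loses constants (see [9]). To our knowledge, the following question has not been answered: how slowly can (3), or the inexact proximal point algorithm, actually converge under a given growth condition?

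Section 2 answers it for (3). We construct a map $T_t$ such that every run satisfies $e_{k+1}\le T_{t_k}(e_k)$. Conversely, for $p>1$, every positive sequence satisfying these inequalities strictly is the error sequence of a run in $R^3$. Neither compactness nor an upper growth bound is needed. For $0<\nu<1$, the order $p/(q(p-1))$ given by (5) rises to $1/\nu$, with the best constant. For $p=q=2$ and $\lambda=t_k\alpha$, the factor $1/(1+\lambda)$ given by (5) is replaced by the optimal factor

$$1-\lambda\quad(\lambda\le\tfrac12),\qquad \frac1{4\lambda}\quad(\tfrac12\le\lambda\le1),\qquad\frac1{(1+\lambda)^2}\quad(\lambda\ge1).$$

Section 3 treats Rockafellar's criterion with step $c$, tolerance $\delta\in(0,1)$ and $p=2$. The results of [14] give $e_k=O((1+Kc\alpha)^{-k})$ with $K=(1-\delta)/(1+\delta)^2$. We prove this with

$$K=\frac{2}{\big(1+\sqrt{1-\sqrt{1-\delta^2}}\,\big)^2},$$

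and no larger $K$ is valid for all $c$ and all Hilbert spaces. For $\delta=0.9$ the two values are about $0.028$ and $0.652$. When $c\alpha\le\delta(\delta+\sqrt{2-\delta^2})/2$, we determine the dimension-free rate exactly. We also show that the Kort–Bertsekas factor for exact steps cannot be sustained along a run. Section 4 lists what remains open.

As in performance estimation [2,6,13], upper bounds are proved by combining subgradient inequalities with squares, and examples are built by interpolation with maxima of affine functions. The idea of prescribing a whole convergence curve comes from the analysis of GMRES in [7].

## 2 THE METHOD AND ITS WORST CASE

### 2.1 The Algorithm and its Error Sequences

**Algorithm 1** ([14]) Fix $q>1$ and $x_1\in\operatorname{dom}f$. At step $k$, choose $t_k>0$ and accept any $x_{k+1}$ satisfying (3).

A *growth function* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is a continuous increasing bijection. Let $\psi$ be its inverse. Then $w/\psi(w)$ is nondecreasing for $w>0$.

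**Assumption 1** $e(x)\ge\varphi(d(x))$ whenever $f(x)\le f(x_1)$.

Let $t,w>0$. Call a pair $(u,G)$ of nonnegative numbers *admissible for* $(t,w)$ if

$$G\psi(w)\le w,\qquad u\le G\psi(u),\qquad u+tG^q\le G\psi(w).\tag{6}$$

The admissible pairs form a compact set containing $(0,0)$. Let $T_t(w)$ be the largest $u$ that occurs in this set, and put $T_t(0)=0$. By (6), $T_t$ is nondecreasing and $T_t(w)<w$ for $w>0$.

**LEMMA 2.1** *Every step of Algorithm 1 satisfies, with $G=\|g_{k+1}\|$,*

$$e_{k+1}\le Gd_{k+1},\qquad e_{k+1}+t_kG^q\le\min\{e_k,\ Gd_k\}.\tag{7}$$

*Proof* For $x^*\in X^*$ we have $e_{k+1}\le\langle g_{k+1},x_{k+1}-x^*\rangle$. This gives the first inequality. Adding (3) gives $e_{k+1}+t_kG^q\le\langle g_{k+1},x_k-x^*\rangle$, and hence the bound $Gd_k$. The bound $e_k$ follows from (3) and $e_k\ge e_{k+1}+\langle g_{k+1},x_k-x_{k+1}\rangle$. ∎

**THEOREM 2.1** *Let $\varphi$ be a growth function and let $t_k>0$.*

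(i) *Under Assumption 1, every run of Algorithm 1 satisfies $e_{k+1}\le T_{t_k}(e_k)$ for all $k$. If $\sum t_k=\infty$, then $e_k\to0$ and $d_k\to0$.*

(ii) *Suppose that $\varphi(r)/r$ is strictly increasing. Let $u_1,u_2,\dots$ be a finite or infinite sequence of positive numbers with $u_{k+1}<T_{t_k}(u_k)$. Then there are a convex function $f:R^3\to R$, with $e\ge\varphi(d)$ everywhere, and a run of Algorithm 1 such that*

$$e_k=u_k,\qquad d_k=\psi(u_k)\qquad\text{for all }k.$$

*In this run (3) holds strictly. If the sequence is finite, $X^*$ is compact.*

*Proof* (i) By (7) the errors are nonincreasing, so $d_k\le\psi(e_k)$ for all $k$. We may assume $e_{k+1}>0$. Put $G=\|g_{k+1}\|$ and $G'=e_k/\psi(e_k)$. If $G\le G'$, then (7) shows that $(e_{k+1},G)$ is admissible for $(t_k,e_k)$. If $G>G'$, then $(e_{k+1},G')$ is admissible, because

$$e_{k+1}/\psi(e_{k+1})\le G',\qquad e_{k+1}+t_kG'^q\le e_k=G'\psi(e_k).$$

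This proves the inequality. With $D=\sup_k d_k<\infty$, (7) also gives $\sum t_ke_{k+1}^q\le D^qe_1$. The last assertion follows.

(ii) The solution set will be a convex polygon in a plane of $R^3$, possibly with infinitely many edges. The $k$th iterate will lie above its $k$th vertex. For a finite sequence, all indices below are restricted to those for which the terms are defined.

*Step 1: the angles.* Put $r_k=\psi(u_k)$. Both $u_k$ and $r_k$ decrease. Choose $G_k$ so that $(T_{t_k}(u_k),G_k)$ is admissible for $(t_k,u_k)$. Since $w/\psi(w)$ is strictly increasing,

$$\frac{u_{k+1}}{r_{k+1}}<G_k\le\frac{u_k}{r_k},\qquad u_{k+1}+t_kG_k^q<G_kr_k.\tag{8}$$

Define $\beta_k\in(0,\pi/2)$ by $\cos\beta_k=u_{k+1}/(G_kr_{k+1})$. Choose $\xi_k\in(0,\beta_k]$ with $\sum\xi_k\le\pi$, and put

$$\gamma_k=\sum_{i<k}\xi_i,\qquad m_k=(\cos\gamma_k,\sin\gamma_k,0),\qquad v_k=(-\sin\gamma_k,\cos\gamma_k,0).$$

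*Step 2: the normals.* We construct unit vectors $n_k=\cos\theta_k\,m_k+\sin\theta_k\,(0,0,1)$ such that

$$\theta_1=0,\qquad|\theta_{k+1}|\le\max_{j\le k}\beta_j,\qquad\langle n_k,n_{k+1}\rangle=\cos\beta_k.$$

Given $\theta_k$, the inner product as a function of $\theta=\theta_{k+1}$ is

$$\cos\theta_k\cos\theta\cos\xi_k+\sin\theta_k\sin\theta.$$

At $\theta=\theta_k$ it is at least $\cos\xi_k\ge\cos\beta_k$. Let $\theta'=\theta_k-\beta_k$ if $\theta_k\ge0$, and $\theta'=\theta_k+\beta_k$ otherwise. Then $|\theta'|\le\max\{|\theta_k|,\beta_k\}<\pi/2$, and the value at $\theta'$ is at most $\cos(\theta_k-\theta')=\cos\beta_k$. So a suitable $\theta_{k+1}$ exists between $\theta_k$ and $\theta'$.

*Step 3: the polygon.* Define

$$L_1=0,\qquad L_{j+1}=\frac{r_{j+1}}{\cos\theta_j\sin\xi_j},\qquad y_1=0,\qquad y_{k+1}=y_k+L_kv_k.$$

Let $C$ be the closed convex hull of the points $y_k$, and let $\ell_j(x)=\langle n_j,x-y_j\rangle$. The increment

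$$\ell_j(y_{i+1})-\ell_j(y_i)=L_i\cos\theta_j\sin(\gamma_j-\gamma_i)$$

is nonnegative for $i<j$, zero for $i=j$, equal to $-r_{j+1}$ for $i=j+1$, and nonpositive for $i>j+1$. Therefore

$$\ell_j\le0\ \text{on }C,\qquad\ell_j(y_j)=\ell_j(y_{j+1})=0,\qquad\ell_j(y_k)\le-r_{j+1}\quad(k\ge j+2).\tag{9}$$

In particular $\ell_j\le\operatorname{dist}(\cdot,C)$. Put $x_k=y_k+r_kn_k$. Since $\ell_k(x_k)=r_k=\|x_k-y_k\|$, we have $\operatorname{dist}(x_k,C)=r_k$.

*Step 4: the function.* Let

$$f(x)=\max\Big\{\varphi(\operatorname{dist}(x,C)),\ \sup_jG_j\ell_j(x)\Big\}.$$

This function is convex, and it is finite because $G_j\le u_1/r_1$. We have $f^*=0$, $X^*=C$ and $e\ge\varphi(d)$. At $x_k$ the first term equals $u_k$. The other terms are estimated by (8) and (9):

- For $j\ge k$, $\ G_j\ell_j(x_k)\le(u_j/r_j)r_k\le u_k$.
- For $j=k-1$, $\ G_j\ell_j(x_k)=G_{k-1}r_k\cos\beta_{k-1}=u_k$.
- For $j\le k-2$, $\ \ell_j(x_k)\le-r_{j+1}+r_k\le0$.

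Hence $f(x_k)=u_k$, and $g_{k+1}=G_kn_k$ belongs to $\partial f(x_{k+1})$. Finally, by (8),

$$\langle g_{k+1},x_k-x_{k+1}\rangle=G_k\ell_k(x_k)-G_k\ell_k(x_{k+1})=G_kr_k-u_{k+1}>t_k\|g_{k+1}\|^q.\qquad∎$$

**COROLLARY 2.1** *Suppose that $\varphi(r)/r$ is strictly increasing. Fix $\{t_k\}$ and $w_1>0$, and let $w_{k+1}=T_{t_k}(w_k)$. Over all problems and runs that satisfy Assumption 1 and $e_1\le w_1$,*

$$\sup e_N=w_N,\qquad\sup d_N=\psi(w_N)\qquad\text{for every }N.$$

*The suprema are unchanged if we require $H=R^3$ and $X^*$ compact.*

*Proof* The upper bounds follow from Theorem 2.1(i) and the monotonicity of $T_t$.

Suppose $0<u<u'<T_t(w)$, and let $(T_t(w),G)$ be admissible. Then $(u',G)$ satisfies the last two inequalities of (6) strictly. So $(u',\min\{G,w'/\psi(w')\})$ is admissible for $(t,w')$ when $w'$ is close to $w$. Thus $u<T_t(w')$ for some $w'<w$.

If $w_N>0$, take any $u_N\in(0,w_N)$ and use this fact backwards. It gives $u_k\in(0,w_k)$ with $u_{k+1}<T_{t_k}(u_k)$ for $k<N$. Now apply Theorem 2.1(ii). ∎

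### 2.2 Local Rates

Let $p>1$, $\nu=(p-1)(q-1)$ and $\lambda_*=q^{-1}(1-1/q)^{-\nu}$. For $\lambda>0$, let $\zeta(\lambda)\in(0,1)$ be the root of $\zeta+\lambda\zeta^\nu=1$. Define

$$\Theta(\lambda)=\begin{cases}1-\lambda,&0<\lambda\le1/q,\\[2pt](1-1/q)(q\lambda)^{-1/(q-1)},&1/q\le\lambda\le\lambda_*,\\[2pt]\zeta(\lambda)^p,&\lambda\ge\lambda_*.\end{cases}\tag{10}$$

This function is continuous and decreases from $1$ to $\Theta(\infty)=0$.

**LEMMA 2.2** *If $\varphi(r)=\alpha r^p$, then $T_t(w)=\Theta(\lambda)w$, where $\lambda=t\alpha^{q/p}w^{(\nu-1)/p}$. Moreover $\lambda^{p/\nu}\Theta(\lambda)\le1$, and the left side tends to $1$ as $\lambda\to\infty$.*

*Proof* Substituting $G=zw/\psi(w)$ in (6) gives

$$T_t(w)/w=\max_{0\le z\le1}\min\{z^{p/(p-1)},\ z-\lambda z^q\}.$$

For $z>0$, the first term is at most the second exactly when $z^{1/(p-1)}+\lambda z^{q-1}\le1$, that is, when $z\le z_0=\zeta^{p-1}$. The first term is increasing. The second is concave, with its peak at $z_1=(q\lambda)^{-1/(q-1)}$. So the maximizer is the point of $[z_0,1]$ nearest to $z_1$. Now $z_1\ge1$ if and only if $\lambda\le1/q$, and $z_1\le z_0$ if and only if $\lambda\ge\lambda_*$. This gives (10).

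At the maximizer $\lambda z^{q-1}\le1$, so $\Theta\le z^{p/(p-1)}\le\lambda^{-p/\nu}$. The limit follows from $\lambda\zeta^\nu=1-\zeta\to1$. ∎

**THEOREM 2.2** *Let $p>1$ and $\lambda_k=t_k\alpha^{q/p}e_k^{(\nu-1)/p}$.*

(i) *Suppose that (4) holds and $\sum t_k=\infty$. Then every run of Algorithm 1 has $e_k\to0$. Whenever $0<e_k\le\alpha\eta^p$,*

$$e_{k+1}\le\Theta(\lambda_k)\,e_k\le\Big(\frac{e_k}{t_k^p\alpha^q}\Big)^{1/\nu},\qquad d_{k+1}\le\Big(\frac{d_k}{t_k\alpha^{q-1}}\Big)^{1/\nu}.\tag{11}$$

(ii) *For every sequence $\{t_k\}$ there are a convex function on $R^3$ satisfying (4) and a run such that*

$$e_k=\alpha d_k^p>0,\qquad\frac{e_{k+1}}{\Theta(\lambda_k)e_k}\to1.$$

*If $\nu\le1$ and $\inf t_k>0$, then $X^*$ can be taken compact.*

*Proof* (i) Let $d(x)>\eta$. Convexity along the segment from $x$ to its projection on $X^*$ gives $e(x)\ge\alpha\eta^{p-1}d(x)>\alpha\eta^p$. Hence $\{d_k\}$ is bounded, and $e_k\to0$ as in Theorem 2.1(i).

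If $e_k\le\alpha\eta^p$, the same inequality shows that the run started at $x_k$ satisfies Assumption 1 with $\varphi(r)=\alpha r^p$. The bounds on $e_{k+1}$ then follow from Theorem 2.1 and Lemma 2.2. If $d_{k+1}>0$, then (7) gives $\|g_{k+1}\|\ge\alpha d_{k+1}^{p-1}$ and $d_k\ge t_k\|g_{k+1}\|^{q-1}$. These imply the bound on $d_{k+1}$.

(ii) Apply Theorem 2.1(ii) with $\varphi(r)=\alpha r^p$, any $u_1>0$, and $u_{k+1}=(1-(k+1)^{-2})T_{t_k}(u_k)$. Only compactness remains to be checked. If $z$ is the maximizer in Lemma 2.2 for $\lambda_k$, then

$$\cos\beta_k=\big(1-(k+1)^{-2}\big)^{1-1/p}\,\frac{\Theta(\lambda_k)^{1-1/p}}{z}.$$

The last fraction is at most $1$. It equals $1$ in the third case of (10). In the other two cases it is at least $\Theta/z\ge1-1/q$. Thus

$$\tfrac34(1-1/q)\le\cos\beta_k\le1-(1-1/p)(k+1)^{-2}.$$

So $\cos\theta_k$ is bounded away from zero, and $\xi_k$ may be taken to be a small constant times $k^{-2}$. Then $L_k=O(k^2r_k)$. If $\nu\le1$ and $\inf t_k>0$, then $\inf\lambda_k>0$, so $r_k$ decays at least geometrically. Hence $\sum L_k<\infty$ and $C$ is compact. ∎

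**COROLLARY 2.2** *Suppose that (4) holds with $p>1$ and that $\inf t_k>0$. Consider runs with $e_k>0$ for all $k$.*

(a) *If $\nu<1$, then $e_k$ and $d_k$ tend to zero with Q-order at least $1/\nu$. For constant $t_k$, this order and the constants in (11) are best possible.*

(b) *If $\nu=1$, then $\limsup e_{k+1}/e_k\le\Theta(\alpha^{q/p}\liminf t_k)$, with equality for some problem and run. Thus $e_{k+1}/e_k\to0$ for all problems and runs if and only if $t_k\to\infty$. In that case also $d_{k+1}/d_k\to0$.*

(c) *If $\nu>1$, then $e_{k+1}/e_k\to0$ when $\lambda_k\to\infty$, and $d_{k+1}/d_k\to0$ when $t_kd_k^{\nu-1}\to\infty$. No sequence $\{t_k\}$ fixed in advance gives $e_{k+1}/e_k\to0$ for all problems and runs.*

*Proof* Everything except the last assertion follows from Theorem 2.2 and Lemma 2.2. For that assertion use Theorem 2.1(ii). For odd $k$, take $u_{k+1}\in(0,T_{t_k}(u_k))$ so small that $\lambda_{k+1}\le1/q$. For even $k$, take $u_{k+1}=\frac12T_{t_k}(u_k)$, which is at least $\frac12(1-1/q)u_k$. ∎

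The sufficient conditions for $e_{k+1}/e_k\to0$ are those of [14, Theorem 2.2]. Corollary 2.2 adds the exact rates and the converse statements, and it removes the compactness and upper growth hypotheses. For $p=1$, (7) gives $e_{k+1}\le\max\{0,e_k-t_k\alpha^q\}$ once $e_k\le\alpha\eta$, and $f(x)=\alpha|x|$ attains this.

## 3 APPLICATION TO PROXIMAL POINT ALGORITHMS

Write $s_k=x_k-x_{k+1}$.

**Algorithm B** ([12,14]) Fix $\tau>0$ and $x_1\in\operatorname{dom}f$. At step $k$, choose $c_k>0$ and $\delta_k\ge0$, and accept any $x_{k+1}$ for which some $g_{k+1}\in\partial f(x_{k+1})$ satisfies

$$\big\|c_kg_{k+1}-\|s_k\|^{\tau-1}s_k\big\|\le\delta_k\|s_k\|^\tau.\tag{12}$$

For $\delta_k<1$, [14, Theorem 3.1] shows that (12) implies (3) with $q=1+1/\tau$ and $t_k=(1-\delta_k)(1+\delta_k)^{-q}c_k^{1/\tau}$. The calculation used in [5, Lemma 1] gives a better parameter.

**PROPOSITION 3.1** *If $\delta_k\le\min\{1,1/\tau\}$, then (12) implies (3) with $q=1+1/\tau$ and $t_k=(c_k/(1+\delta_k))^{1/\tau}$.*

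*Proof* Drop the indices and put $a=c\|g\|$ and $h=\|s\|$. By (12), $h\ge h_0=(a/(1+\delta))^{1/\tau}$. We may assume $a>0$. Squaring (12) gives

$$2c\langle g,s\rangle\ge a^2h^{1-\tau}+(1-\delta^2)h^{1+\tau}.\tag{13}$$

For $h\ge h_0$, the derivative of the right side is at least $2a^2h^{-\tau}(1-\tau\delta)/(1+\delta)\ge0$. Its value at $h_0$ is $2ah_0$. Hence $\langle g,s\rangle\ge\|g\|h_0$. ∎

From now on $\tau=1$. By (13), criterion (12) with $\delta_k=1$ is the same as (3) with $q=2$ and $t_k=c_k/2$. A step satisfying this inequality strictly also satisfies (12) with some $\delta_k<1$. So Corollary 2.1, with $t_k=c_k/2$, is the best bound for Algorithm B that is valid for all tolerances below 1.

For a fixed tolerance $\delta<1$, the long steps of Section 2 are no longer allowed. The examples will come from the next lemma. (Measures on the circle are used to construct worst cases of another method in [11].)

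**LEMMA 3.1** *Let $R>1$, $0\le\rho\le1$ and $2/(1+\sqrt R)\le\kappa\le1$, and put*

$$a=\frac{R-\rho^2}{\kappa(R-\rho)+2\rho}.$$

*There are a continuous convex function $F$ on $\ell^2$, with $F(0)=0$ and $F(x)\ge\|x\|^2$, and vectors $x_k$ and $h_k\in\partial F(x_k)$ such that*

$$x_k=\rho x_{k+1}+ah_{k+1},\qquad F(x_k)=\|x_k\|^2=\langle h_k,x_k\rangle=R^{-k}.$$

*If $\kappa=1$, then also $\langle h_{k+1},x_k\rangle=R^{-k}$.*

*Proof* Consider the Toeplitz matrix with diagonal $\kappa$ and off-diagonal entries $R^{-|j-k|/2}$. Its symbol is a Poisson kernel plus $\kappa-1$, and has minimum $\kappa-2/(1+\sqrt R)\ge0$. So it is the Gram matrix of a sequence in $\ell^2$. Put $\Gamma=(R-\rho)/a$ and multiply the $k$th vector by $(\Gamma R^{-k})^{1/2}$. This gives vectors $h_k$ with

$$\|h_k\|^2=\kappa\Gamma R^{-k},\qquad\langle h_j,h_k\rangle=\Gamma R^{-k}\quad(j<k).$$

Let $x_k=a\sum_{i\ge0}\rho^ih_{k+1+i}$. The series converges absolutely, and the recursion holds. For $j\le k$,

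$$\langle h_j,x_k\rangle=a\Gamma R^{-k}/(R-\rho)=R^{-k}.$$

Since $\langle h_j,h_l\rangle\le\Gamma R^{-l}$ for all $j$ and $l$, we have $\langle h_j,x_k\rangle\le R^{-k}$ for $j>k$. Equality holds if $j=k+1$ and $\kappa=1$. Summing the double series gives

$$\|x_k\|^2=\frac{a^2\Gamma R^{-k}}{R-\rho^2}\Big(\kappa+\frac{2\rho}{R-\rho}\Big)=R^{-k}.$$

Hence $F(x)=\max\{\|x\|^2,\ \sup_j\langle h_j,x\rangle\}$ has the stated properties. ∎

For $\lambda>0$ and $0<\delta<1$, put $\varepsilon=1-\delta^2$ and $b=\sqrt{1-\sqrt\varepsilon}$. Define

$$P(z)=2\lambda\Big(1-\frac\varepsilon z\Big)+\varepsilon\Big(1-\frac\varepsilon{z^2}\Big),\qquad Q(z)=2\lambda(1-z)+z^2-\varepsilon,$$

$$R(\lambda,\delta)=\max_{\sqrt\varepsilon\le z\le1}\frac{P(z)}{Q(z)}.\tag{14}$$

Note that $Q>0$ on this interval.

**THEOREM 3.1** *Let $\tau=1$, $0<\delta<1$, $c>0$, $\lambda=c\alpha$ and $R=R(\lambda,\delta)$.*

(i) *$R\ge1+2\lambda/(1+b)^2$. For fixed $\delta$, the difference of the two sides is $O(\lambda^2)$ as $\lambda\to0$.*

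(ii) *Suppose that Assumption 1 holds with $\varphi(r)=\alpha r^2$. Every run of Algorithm B with $c_k\ge c$ and $\delta_k\le\delta$ satisfies*

$$\alpha d_{k+1}^2\le R^{-k}e_1,\qquad e_{k+1}\le\frac{R^{1-k}}{2\lambda}\,e_1\qquad(k\ge1).$$

(iii) *If $\lambda\le\delta(\delta+\sqrt{2-\delta^2})/2$, there is such a problem on $\ell^2$ and a run with $c_k=c$, $\delta_k=\delta$ for which*

$$\alpha d_{k+1}^2=e_{k+1}=R^{-k}e_1>0\qquad\text{for all }k.$$

*Its first $N$ steps can be realized in dimension at most $N+1$.*

*Proof* Put $\omega=z-\varepsilon/z$, $A=2\lambda(1-z)$ and $B=z^2-\varepsilon=z\omega$. As $z$ runs over $[\sqrt\varepsilon,1]$, $\omega$ increases from $0$ to $\delta^2$. The numbers $A$, $B$ and $B-\omega^2=B\varepsilon/z^2$ are nonnegative, and

$$Q=A+B,\qquad P=Q+\omega(2\lambda-\omega).$$

(i) Write $\omega=2\lambda v$. Then $P>Q$ exactly when $0<v<1$, and in that case

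$$\frac{2\lambda}{P/Q-1}=\frac{1-z}{v}+\frac1{1-v}.\tag{15}$$

Let $v_0=b/(1+b)$. If $2\lambda v_0\le\delta^2$, choose $z$ with $v=v_0$. Since $1-z\le b^2$, the right side of (15) is at most $(1+b)^2$. Otherwise choose $z=1$. Then $v<v_0$, and the right side is at most $1+b$. This proves the inequality.

At a maximizer in (14) we have $0<v<1$, so $z-\sqrt\varepsilon\le\omega<2\lambda$. By the Cauchy–Schwarz inequality, the right side of (15) is at least $(1+\sqrt{1-z})^2=(1+b)^2-O(\lambda)$. This proves the second assertion.

(ii) Fix a maximizer $z$, so that $P=RQ$. Expanding both sides verifies the following identity for all vectors $h,s,x$:

$$\begin{aligned}&A\langle h,s\rangle+B\|x+s\|^2-2\lambda\omega\langle h,x\rangle-(B-\omega^2)\|x\|^2\\&\qquad=\|\lambda h-zs-\omega x\|^2+\big(\delta^2\|s\|^2-\|\lambda h-s\|^2\big).\end{aligned}\tag{16}$$

Let $V=Ae/\alpha+Bd^2$, which is a convex function. By Proposition 3.1 and (7), the iterates stay in the initial level set. So $Qd_k^2\le V(x_k)\le Qe_k/\alpha$.

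Put $h=g_{k+1}/\alpha$, $s=(c/c_k)s_k$ and $x'=x_{k+1}+s$. Let $x^*$ be the projection of $x'$ on $X^*$, and put $x=x_{k+1}-x^*$. By (12), the right side of (16) is nonnegative. With $E=e_{k+1}/\alpha$ and $D=d_{k+1}^2\le E$, we have

$$e(x')/\alpha\ge E+\langle h,s\rangle,\qquad d(x')=\|x+s\|,\qquad\langle h,x\rangle\ge E,\qquad\|x\|^2\ge D.$$

Hence (16) gives

$$\begin{aligned}V(x')&\ge(A+2\lambda\omega)E+(B-\omega^2)D\\&=RV(x_{k+1})+\big((R-1)B+\omega^2\big)(E-D)\ \ge\ RV(x_{k+1}).\end{aligned}$$

By convexity,

$$V(x_k)-V(x_{k+1})\ge\frac{c_k}{c}\big(V(x')-V(x_{k+1})\big)\ge(R-1)V(x_{k+1}).$$

Thus $V(x_{k+1})\le R^{-k}V(x_1)$, which proves the first bound. Since (3) holds with $q=2$ and $t_k=c/2$, (7) gives $e_{k+1}\le d_k^2/(2c)$. The second bound follows.

(iii) We have $P(1)/Q(1)=2\lambda+\varepsilon$, and $(P/Q)'(1)$ has the sign of

$$P'(1)-(2\lambda+\varepsilon)Q'(1)=2\big(2\lambda^2-2\lambda\delta^2-\delta^2(1-\delta^2)\big).$$

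This is nonpositive by the hypothesis on $\lambda$. Also $P/Q=1<R$ at $z=\sqrt\varepsilon$. Therefore $(P/Q)'(z)=0$ at the maximizer $z$, even if $z=1$. With $\rho=\varepsilon/z^2\in(0,1)$, the equation $P'(z)=RQ'(z)$ reads

$$\lambda(R+\rho)=z(R-\rho^2).$$

So Lemma 3.1, with these $R,\rho$ and with $\kappa=1$, has $a=\lambda/z$. Take $f=\alpha F$ and $g_k=\alpha h_k$. Then $X^*=\{0\}$ and $e_k=\alpha d_k^2=\alpha R^{-k}$.

It remains to check (12). Apply (16) with $h=h_{k+1}$, $s=s_k$ and $x=x_{k+1}$. By Lemma 3.1, $\langle h,s\rangle=R^{-k}-R^{-k-1}$, so the left side equals $QR^{-k}-PR^{-k-1}=0$. Moreover

$$\lambda h-zs-\omega x=z(ah_{k+1}-x_k+\rho x_{k+1})=0.$$

Hence $\|cg_{k+1}-s_k\|=\delta\|s_k\|$. For the last assertion, restrict $f$ to the span of $x_1,\dots,x_{N+1}$, which contains $g_2,\dots,g_{N+1}$. ∎

If only the local condition (4) holds, with $p=2$, then Theorem 3.1(ii) applies from the first index with $e_k\le\alpha\eta^2$. Such an index exists by Theorem 2.2.

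**Example 3.1** Let $0\le\delta\le1$ and $\mu=c\alpha/(1+\delta)$. Let $r_1>1$ solve $r_1-1=\mu(1+1/r_1)$, so that $r_1<2+\mu$. Put $x_k=r_1^{-k}$ and

$$f(x)=\alpha\max\Big\{x^2,\ \sup_k\big[(x_k+x_{k+1})x-x_kx_{k+1}\big]\Big\},\qquad x\in R.$$

The $k$th affine function equals $x^2-(x-x_k)(x-x_{k+1})$. So $f(0)=0$, $f(x_k)=\alpha x_k^2$ and $g_k=\alpha(x_k+x_{k+1})\in\partial f(x_k)$. Since $cg_{k+1}=(1+\delta)s_k$, this is a run of Algorithm B, and $e_{k+1}>(2+\mu)^{-2}e_k$.

For $\mu\ge1$, Proposition 3.1 and Section 2 give $e_{k+1}\le(1+\mu)^{-2}e_k$ on every run with these parameters under quadratic growth. Thus for large steps the optimal factor is $\mu^{-2}(1+O(1/\mu))$.

We turn to exact steps. The Kort–Bertsekas factor $1/(1+\lambda)$ comes from a single step. Linking two consecutive steps improves it.

**THEOREM 3.2** *Let $\tau=1$, $\delta_k=0$, $c_k=c$ and $\lambda=c\alpha$, and suppose that Assumption 1 holds with $\varphi(r)=\alpha r^2$. Let $\hat r>1$ be the root of*

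$$\frac1{\hat r}+\frac2{\hat r^2-1}=\frac1\lambda.\tag{17}$$

*Then $\hat r>1+\lambda$, and*

$$d_{k+1}^2+ce_{k+1}\le\hat r^{-2(k-1)}d_1^2\qquad(k\ge1).$$

*There is such a problem, on $R$ or $\ell^2$, with a run satisfying $d_{k+1}=d_k/\bar r>0$ for all $k$, where $\bar r-\hat r=O(\lambda^3)$ as $\lambda\to0$ and $\bar r-\hat r=O(1/\lambda)$ as $\lambda\to\infty$.*

*Proof* Write $r=\hat r$. The left side of (17) decreases from $\infty$ to $0$ and is smaller than $1/(r-1)$. So the root is unique and $r>1+\lambda$.

Put $F_k=ce_k$ and $S_k=\|s_k\|$, and recall that $s_k=cg_{k+1}$. Expanding $\|s_k+x_{k+1}-x^*\|^2$, with $x^*$ the projection of $x_k$ on $X^*$, gives

$$d_k^2\ge d_{k+1}^2+2F_{k+1}+S_k^2.$$

Hence $W_k=d_k^2-\frac12S_k^2-F_{k+1}/r$ satisfies

$$W_k\ge d_{k+1}^2+(2-1/r)F_{k+1}+\tfrac12S_k^2\ge d_{k+1}^2+F_{k+1}.\tag{18}$$

The subgradient inequality at $x_{k+1}$ gives $F_{k+1}-F_{k+2}\le S_kS_{k+1}$. Therefore

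$$\tfrac12S_k^2\ge r(F_{k+1}-F_{k+2})-\tfrac12r^2S_{k+1}^2.$$

Insert this in the first inequality of (18) and use $F_{k+1}\ge\lambda d_{k+1}^2$. Since (17) means $1+\lambda(2+r-1/r)=r^2$, we obtain

$$W_k\ge r^2d_{k+1}^2-rF_{k+2}-\tfrac12r^2S_{k+1}^2=r^2W_{k+1}.$$

With (18) and $W_1\le d_1^2$, this proves the bound.

For the examples, let $r_0=\lambda+\sqrt{1+\lambda^2}$. Lemma 3.1 with $R=r_0^2$, $\rho=1$ and $\kappa=2/(1+r_0)$ has $a=\lambda$. It therefore gives an exact run for $f=\alpha F$ with $d_{k+1}=d_k/r_0$. Example 3.1 with $\delta=0$ gives one with $d_{k+1}=d_k/r_1$. Take $\bar r=\min\{r_0,r_1\}$. The bound just proved implies $\bar r\ge r$.

As $\lambda\to0$, both $r$ and $r_0$ satisfy $1/\lambda=1/(r-1)+\frac12+O(r-1)$, so both equal $1+\lambda+\lambda^2/2+O(\lambda^3)$. As $\lambda\to\infty$, both $r$ and $r_1$ satisfy $1/\lambda=1/r+2/r^2+O(r^{-3})$, so both equal $\lambda+2+O(1/\lambda)$. ∎

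## 4 CONCLUDING REMARKS

The upper bounds of Section 2 apply to any method that satisfies (3). For example, suppose the smooth part of $f$ has an $L$-Lipschitz derivative of order $m\ge2$. By [5, Lemma 1], the composite tensor step with regularization parameter $mL$ satisfies (3) with $q=1+1/m$ and $t_k=(m!/((m+1)L))^{1/m}$. Corollary 2.2 then gives the order $m/(p-1)$ for $1<p<m+1$ under (4) alone, without the uniform convexity assumed in [5]. Our examples concern the whole class (3), so a particular method in the class may be faster.

Three questions are left open:

1. The worst case of Algorithm 1 is determined here in dimension three and above, but not on the line or in the plane.
2. Theorem 3.1 is exact as a dimension-free statement. The asymptotic rate in a fixed dimension may be better.
3. For $\delta=0$, and for $0<\delta<1$ with $c\alpha>\delta(\delta+\sqrt{2-\delta^2})/2$, we have upper and lower bounds on the rate of Algorithm B but not its exact value.
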